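\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\g}{\boldsymbol{g}}

\title{\LARGE\bf On the Height of the Information State Tower\\
in Minimax Control with Nested Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how much memory optimal controllers need in decentralized minimax control with nested subsystems. We consider finite, time-invariant systems with $K$ states, a terminal cost, and $N$ subsystems of one agent each. The known bound on the number of information states is a tower of $N$ exponentials. We identify a parameter of the sensors and the sharing pattern, the depth $r\le N$, and show that a tower of height $r$ always suffices. Conversely, any sensors of depth $r\ge1$, extended to $41$ further states, admit a plant that needs height $r$ over long horizons. If observations are shared with a one-step delay, height $N$ can be necessary with only $43$ states, identical binary sensors, and action sets of fixed size. If they are shared instantaneously and $K\ge43$, the worst-case height lies between $\min\{N,2^{K-43}\}$ and $\min\{N,2^K\}$. If the sensors are noiseless, it is less than $K$. We close with an example in which broadcasting one binary observation without delay replaces the tower by $44$ bits.
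\end{abstract}

\section{Introduction}

In platoons, layered organizations, and other networked systems, data often travel in one direction only. Each controller must condense a growing record of observations into an internal state, and the size of this state decides whether the controller can be built. Suppose that the noises are uncertain variables \cite{nair} and the criterion is a worst-case terminal cost. Then a single controller need only keep the set of plant states that agree with its data \cite{br}. This idea was extended to partial history sharing in \cite{gn}. Dave, Venkatesh, and Malikopoulos \cite{dvm} extended it to $N$ \emph{nested subsystems}, where each subsystem receives the common information of all later ones. Their first subsystem estimates the state by a set, the second estimates the state and that set by a further set, and so on. The resulting strategies are optimal and their domains do not depend on the horizon. However, the bound on these domains is a tower of $N$ exponentials, and \cite{dvm} gives no lower bound.

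Such towers are familiar from games with hierarchical information. The complexity of these games is a tower whose height grows with the number of players \cite{pr79,pra,pr90}; see \cite{fs,bmb} for more general hierarchies and \cite{bds} for a related result with passive observers. In these lower bounds, the game or its specification grows with the number of players. In \cite{dvm}, by contrast, each sensor has its own noise, so that many sensors can watch one small plant. Absorbing their readings into the state multiplies the number of states by a factor exponential in $N$. Thus, the known results do not say whether the tower keeps growing with $N$ when the number of plant states is fixed.

In this paper, we show that the answer depends on the timing of communication. We consider finite, time-invariant systems with $K$ states, a terminal cost, and one agent per subsystem. We call a sensor \emph{redundant} if its agent can always name a valid reading of it from the other current readings that the agent sees. The \emph{depth} $r$ is the number of sensors that are not redundant. Let $\exp_0(a):=a$ and $\exp_{j+1}(a):=2^{\exp_j(a)}$.

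Our main contribution is that the depth governs the height of the tower. Controllers with $\exp_r(K+1)$ internal states achieve the optimal cost for every horizon (Theorem~\ref{thm:upper}). Any sensors of depth $r\ge1$ can be extended to $5m+21$ further states, for any $m\ge4$, so that some plant needs $\exp_r(m)$ internal states for all long horizons (Theorem~\ref{thm:lower}). For $K\ge43$, this yields three regimes (Theorem~\ref{thm:regimes}):
\begin{enumerate}
\item With the one-step delay of \cite{dvm}, the worst-case size is $\exp_N(\Theta(K))$, with constants independent of $N$. Thus, a tower of height $N$ is needed even for $43$ states.
\item With instantaneous sharing, the height stops growing with $N$, but only at order $2^K$.
\item With noiseless sensors, the height is less than $K$, whatever the timing.
\end{enumerate}
To our knowledge, these are the first lower bounds for hierarchical control in which the height exceeds the number of plant states. By the third statement, noiseless observations cannot produce them in this setting.

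Several of our tools come from earlier work. Replacing histories by representatives with the same knowledge follows \cite{bkp,bm}, and equally informed processes are merged in \cite{fs}. Counters that address the cells of longer counters go back to \cite{stockmeyer}, and checks at a hidden position to \cite{reif,pr79}. Describing a word by an index and one bit is also used in \cite{cv}. What we add is the notion of depth, a way to turn every non-redundant sensor into a private channel, and a protocol in which the agents check one another so that the number of plant states does not grow with $N$.

The paper is organized as follows. Section~\ref{sec:form} states the problem. Section~\ref{sec:equiv} removes the redundant sensors. Section~\ref{sec:main} proves the upper and lower bounds. Section~\ref{sec:ex} gives an example, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Formulation}\label{sec:form}

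We consider subsystems $n\in\mathcal N=\{1,\dots,N\}$, each consisting of one agent with one sensor. All sets below are finite and nonempty. The state $X_t$ lies in a set $\X$ with $K$ elements and starts in $\X_0\subseteq\X$. For $t=0,\dots,T-1$,
\begin{equation}
X_{t+1}=f(X_t,U_t^{1:N},W_t),\quad Y_t^n=h^n(X_t,V_t^n),
\end{equation}
where $U_t^n\in\mathcal U^n$ and $Y_t^n\in\Y^n$ are the action and observation of agent $n$. The initial state, the disturbances $W_t\in\mathcal W$, and the noises $V_t^n\in\mathcal V^n$ are independent uncertain variables. That is, every combination of their values can occur. A sensor is \emph{noiseless} if $h^n$ does not depend on $V_t^n$.

The states \emph{compatible} with a value $y\in\Y^n$ form the set
\[
\X^n(y):=\{x\in\X: h^n(x,v)=y\text{ for some }v\in\mathcal V^n\}.
\]
For $I\subseteq\mathcal N$ and $z=(z^i:i\in I)$, let $\X^I(z):=\bigcap_{i\in I}\X^i(z^i)$, where an empty intersection is $\X$. By independence, a vector $y^{1:N}$ can be observed in state $x$ if and only if $x\in\X^{\mathcal N}(y^{1:N})$.

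\begin{definition}
A \emph{sharing pattern} consists of sets $I^n\subseteq\{n+1,\dots,N\}$, $n\in\mathcal N$, such that $i\in I^n$ implies $I^i\subseteq I^n$. Sharing is \emph{delayed} if every $I^n$ is empty, and \emph{instantaneous} if $I^n=\{n+1,\dots,N\}$ for every $n$.
\end{definition}

Agent $n$ sees the observations of the agents in $I^n$ at once, and those of all other later agents after one step. Thus, a \emph{strategy} $\g$ selects
\begin{equation}\label{eq:law}
U_t^n=g_t^n\big(Y_t^n,Y_t^{I^n},Y_{0:t-1}^{n:N}\big).
\end{equation}
A \emph{run} of $\g$ is a sequence of states, observations, and actions that can occur under $\g$. Given $d:\X\to\mathbb R_{\ge0}$, the cost $\mathcal J(\g)$ is the maximum of $d(X_T)$ over all runs. A strategy is \emph{optimal} if it minimizes $\mathcal J$.

\begin{remark}
Delayed sharing is the model of \cite{dvm} with common information $C_t^n=\{Y_{0:t-1}^{n:N},U_{0:t-1}^{n:N}\}$ and no private memory. We omit past actions from \eqref{eq:law} because they can be recomputed from past observations.
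\end{remark}

\begin{definition}
A \emph{controller} for agent $n$ has an internal state $Q_t^n\in\mathcal Q_t^n$, with $Q_0^n$ fixed, and operates as
\[
U_t^n=\gamma_t^n(Y_t^n,Y_t^{I^n},Q_t^n),\quad
Q_{t+1}^n=\delta_t^n(Q_t^n,Y_t^{n:N}).
\]
Its \emph{size} is $\max_t|\mathcal Q_t^n|$.
\end{definition}

\begin{remark}
The tuple of information states $\Pi_t^{n:N}$ in \cite[Theorem~4]{dvm} is such an internal state. As there, the maps may depend on $t$ and $T$, so keeping time is free.
\end{remark}

Let $\mu$ be the least number such that, for every horizon $T$, some optimal strategy is implemented by controllers of size at most $\mu$.

\begin{problem}\label{prob}
Determine how large $\mu$ can be, given the sensors and the sharing pattern, or given $N$ and $K$.
\end{problem}

\section{Equivalent System without Redundant Sensors}\label{sec:equiv}

In this section, we replace some observations by values that the agents make up. For example, suppose that an agent sees the current reading of a sensor identical to its own. In the worst case, the two readings agree. Hence, the agent loses nothing by pretending that they always agree. The next definition generalizes this example. It is a set-valued relative of the comparison of experiments in \cite{blackwell}.

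\begin{definition}\label{def:depth}
Sensor $n$ is \emph{redundant} if, for every $z\in\prod_{i\in I^n}\Y^i$, there is a $y\in\Y^n$ with $\X^{I^n}(z)\subseteq\X^n(y)$. Otherwise, it is \emph{essential}. The \emph{depth} is the number of essential sensors.
\end{definition}

The depth does not involve $f$ or $d$. Under delayed sharing, a sensor is redundant if and only if one of its values is compatible with all states.

\begin{definition}
A \emph{reduction} with support $E\subseteq\mathcal N$ is a map $y^{1:N}\mapsto\tilde y^{1:N}$, defined on the vectors that are compatible with some state, such that:

(R1) every state compatible with $y^{1:N}$ is compatible with $\tilde y^{1:N}$;

(R2) each $\tilde y^n$ is a function of $(y^n,y^{I^n})$;

(R3) for $n\notin E$, $\tilde y^n$ is a function of $\tilde y^{n+1:N}$.
\end{definition}

\begin{lemma}\label{lem:red}
There is a reduction whose support is the set of essential sensors. If all sensors are noiseless, there is also a reduction with $|E|\le K-1$.
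\end{lemma}

\begin{proof}
For each redundant $n$, choose a map $\phi^n$ with $\X^{I^n}(z)\subseteq\X^n(\phi^n(z))$ for all $z$. For $n=N,\dots,1$, set $\tilde y^n:=y^n$ if $n$ is essential, and $\tilde y^n:=\phi^n(\tilde y^{I^n})$ otherwise. Then (R3) holds. A state compatible with $\tilde y^{I^n}$ is compatible with $\phi^n(\tilde y^{I^n})$, so (R1) follows by downward induction on $n$. So does (R2), because $\{i\}\cup I^i\subseteq I^n$ for $i\in I^n$.

For noiseless sensors, take $\tilde y:=y$. Let $E$ consist of those $n$ for which $(h^n,\dots,h^N)$ induces a strictly finer partition of $\X$ than $(h^{n+1},\dots,h^N)$. Then (R1)--(R3) hold, and a partition of $\X$ can be strictly refined at most $K-1$ times.
\end{proof}

A reduction defines a system in which the agents receive $\tilde Y_t$ in place of $Y_t$. We call the runs of $\g$ in this system \emph{reduced runs}. By (R1), a reduced run is also a run of $\g$ in the original system. By (R2), agent $n$ can compute $(\tilde Y_t^n,\tilde Y_t^{I^n})$ before it acts and $\tilde Y_t^{n:N}$ afterwards. Thus, the two systems have the same optimal cost.

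\section{Main Results}\label{sec:main}

In this section, we first show that only the support of a reduction contributes to the tower. We then construct a plant in which every essential sensor does contribute, and finally answer Problem~\ref{prob} in terms of $N$ and $K$.

\subsection{Upper Bound}

\begin{lemma}\label{lem:compress}
Suppose that there is a reduction with $|E|=r$. Then, for every $T$ and $\g$, there are controllers of size at most $\exp_r(K+1)$ whose cost is at most $\mathcal J(\g)$.
\end{lemma}

\begin{proof}
If $r=0$, then $\tilde Y_t$ is constant by (R3), and the agents can apply $\g$ to it without storing anything. Otherwise, let $E=\{n_1<\dots<n_r\}$ and write $\eta^j:=\tilde Y_{0:t-1}^{n_j}$. Let $j(n)$ be the least $j$ with $n_j\ge n$, or $r+1$ if there is none. By (R3), the tuple $\eta^{j(n):r}$ determines $\tilde Y_{0:t-1}^{n:N}$.

Call $\eta^{j:r}$ \emph{feasible} if it occurs in a reduced run of $\g$. For feasible tuples, let $\pi_t^1(\eta^{1:r})$ be the set of values of $X_t$ in the reduced runs with history $\eta^{1:r}$, and for $j\ge2$ let
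\[
\pi_t^j(\eta^{j:r}):=\big\{\pi_t^{j-1}(\zeta,\eta^{j:r}):(\zeta,\eta^{j:r})\text{ is feasible}\big\}.
\]
Then $\pi_t^j$ takes at most $\exp_j(K)$ values.

A \emph{flag} at time $t$ is a tuple $P^{j:r}$ such that $P^j\in P^{j+1}\in\dots\in P^r$ and $P^r$ is a value of $\pi_t^r$. We give each flag a feasible representative $\rho^{j:r}$ with $\pi_t^j(\rho^{j:r})=P^j$. For $j=r$, choose any. For $j<r$, take the representative $\rho^{j+1:r}$ of $P^{j+1:r}$ and add a component $\rho^j$. This is possible because $P^j\in\pi_t^{j+1}(\rho^{j+1:r})$. Note that $\rho^j$ depends only on $t$ and $P^{j:r}$.

Agent $n$ stores $P_t^{j(n):r}$, where $P_0^j$ is the value of $\pi_0^j$ at the empty history. It applies $g_t^n$ to the current values $(\tilde Y_t^n,\tilde Y_t^{I^n})$ and to the past given by $\rho^{j(n):r}$. Then, for $j\ge j(n)$, it appends $\tilde Y_t^{n_j}$ to $\rho^j$ to obtain $\rho_+^j$, and sets $P_{t+1}^j:=\pi_{t+1}^j(\rho_+^{j:r})$. On infeasible tuples, the update is arbitrary. All agents that store $P_t^j$ use the same rule, so they hold the same value.

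We claim that $P_t^{1:r}$ is a flag and $X_t\in P_t^1$ at all times. This is clear for $t=0$. If it holds at time $t$, some reduced run of $\g$ has history $\rho^{1:r}$ and reaches the actual state $X_t$. Continue that run with the actual noises and disturbance at time $t$. It takes the same actions as the controllers, so it reaches $X_{t+1}$ with history $\rho_+^{1:r}$. Hence $\rho_+^{1:r}$ is feasible, and $X_{t+1}\in P_{t+1}^1\in\dots\in P_{t+1}^r$. At time $T$, the claim shows that $X_T$ ends a run of $\g$, so $d(X_T)\le\mathcal J(\g)$.

Each controller has size at most $\prod_{j=1}^r\exp_j(K)$. This is within the stated bound for $r=1$. For $r\ge2$, its binary logarithm is
\[
\sum_{j=0}^{r-1}\exp_j(K)\le2\exp_{r-1}(K)\le\exp_{r-1}(K+1),
\]
where we used $2^a\ge2a$ for integers $a\ge1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Every system of Section~\ref{sec:form} with $K$ states and depth $r$ satisfies $\mu\le\exp_r(K+1)$.
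\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:red} and~\ref{lem:compress} to an optimal strategy.
\end{proof}

\subsection{A Cascade of Counters}\label{sub:cascade}

In this subsection, we describe a deterministic machine with levels $j=1,\dots,r$, which the agents will be forced to simulate. Each level stores a word, and this word tells it which part of the next level to check. Fix an integer $m\ge4$, set $m_1:=m$, $p_0:=1$, $t_1:=0$, and define
\[
m_{j+1}:=2^{m_j},\quad p_j:=m_jp_{j-1},\quad t_{j+1}:=t_j+p_j.
\]

Level $j$ has a circular tape with cells $0,\dots,m_j-1$. Each cell holds two bits, initially $00$, so the tape has two tracks. A head starts at cell $0$, and $b_t^j$ is the content of the cell under it at time $t$. The level also has a ten-bit register
\[
R^j=(\ell^j,c^j,s^j,\kappa^j,\sigma^j).
\]
Here, $\ell^j\in\{0,1\}$ records whether the tape is loaded, $c^j\in\{0,1\}^2$ holds a carry for each track, and $s^j\in\{0,1\}^2$ copies one cell of the next level. The bit $\sigma^j$ copies one bit of the next register, selected by $\kappa^j\in\{0,\dots,15\}$. We write $R[k]$ for bit number $k\bmod10$ of $R$, with $R[0]=\ell$. Every register starts at $R_\circ:=(0,11,00,0,0)$.

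At time $t$, level $j$ is offered an input bit $e_t^j$. The \emph{clock bit} $\lambda_t^1$ equals $1$ if and only if $t\equiv-1\pmod m$. Omitting $t$, we define signals by $\tau^1:=1$ and, for $j<r$,
\begin{equation}\label{eq:signals}
\begin{aligned}
\tau^{j+1}&:=\lambda^j\ell^j,\\
(\lambda^{j+1},\alpha^{j+1})&:=
\begin{cases}b^j\wedge c^j,&\text{if }\tau^{j+1}=1,\\00,&\text{otherwise.}\end{cases}
\end{aligned}
\end{equation}
The operations $\wedge$ and $\oplus$ act bitwise. Level $j$ \emph{moves} when $\tau^j=1$. In a move, it writes a symbol $\omega^j$ in the current cell and advances the head. The rules are as follows, and all fields not mentioned keep their values.

\textit{1) A move with $\ell^j=0$} is a \emph{loading move}. It writes $\omega^j:=(0,e^j)$, replaces $\kappa^j$ by $(2\kappa^j+e^j)\bmod16$, and replaces $\ell^j$ by $\lambda^j$.

\textit{2) A move with $\ell^j=1$} writes $\omega^j:=b^j\oplus c^j$. It replaces $c^j$ by $11$ if $\lambda^j=1$, and by $b^j\wedge c^j$ otherwise.

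\textit{3) At every time,} for $j<r$, the field $s^j$ is replaced by $\omega^{j+1}$ if $\alpha^{j+1}=1$. Last, the bits $\sigma^{r-1},\dots,\sigma^1$ are set in this order so that the new registers satisfy
\begin{equation}\label{eq:sigma}
\sigma^j=R^{j+1}[\kappa^j],\quad j<r.
\end{equation}
The initial registers also satisfy \eqref{eq:sigma}.

Let $\xi^j=(\xi_0^j,\dots,\xi_{m_j-1}^j)$ be the inputs at the first $m_j$ moves of level $j$. We identify this word with the integer $\sum_i\xi_i^j2^i\in\{0,\dots,m_{j+1}-1\}$, and write $\xi:=(\xi^1,\dots,\xi^r)$.

\begin{lemma}\label{lem:cascade}
The following statements hold for each level $j$.

(a) Its moves are numbered $i=0,1,\dots$, and move $i$ occurs at time $t_j+(i+1)p_{j-1}-1$. We have $\lambda^j=1$ exactly at the moves on the last cell, and $\ell_t^j=1$ exactly for $t\ge t_{j+1}$. The loading moves are those with $i<m_j$, and they occur in $[t_j,t_{j+1})$.

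(b) For $t<t_j$, we have $R_t^j=R_\circ$. For $t\ge t_{j+1}$, the value $\kappa_t^j$ consists of the last four bits of $\xi^j$.

(c) If $j<r$, then $\alpha_t^{j+1}=1$ exactly when level $j+1$ moves on cell $m_{j+1}-1-\xi^j$. At those times, $s_t^j=b_t^{j+1}$.

(d) The pair $(R_t^j,b_t^j)$ depends only on $t$ and on the bits of $\xi^j,\dots,\xi^r$ loaded before time $t$.

(e) At move $m_j+i$, where $0\le i<m_j$, we have $b^j=(0,\xi_i^j)$.
\end{lemma}

\begin{proof}
The claims about the move times and $\lambda^j$ hold for $j=1$. Assume them for level $j$. Its first sweep of the tape ends at time $t_{j+1}-1$, sets $\ell^j$ to $1$, and leaves the numbers $0$ and $\xi^j$ on the two tracks. This gives the rest of (a), and (e).

Every later sweep starts with $c^j=11$ and adds one to each track modulo $m_{j+1}$. Number these later sweeps $i=0,1,\dots$. Sweep $i$ starts from the numbers $i$ and $\xi^j+i$ modulo $m_{j+1}$. It ends at time $t_{j+1}+(i+1)p_j-1$, when it triggers move $i$ of level $j+1$. By \eqref{eq:signals}, $\lambda^{j+1}$ and $\alpha^{j+1}$ are its outgoing carries. They equal $1$ exactly when $i\equiv-1$ and $i\equiv-1-\xi^j$ modulo $m_{j+1}$, respectively. This completes the induction and proves the first part of (c). The field $s^j$ and the cell named in (c) both start at $00$, and they are overwritten at the same times with the same symbols. This proves the second part.

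For $t<t_j$, no level from $j$ onwards has moved. Thus, all their fields other than $\sigma$ have the initial values, and \eqref{eq:sigma} gives $\sigma^j=\ell^{j+1}=0$ for $j<r$. The bit $\sigma^r$ never changes. The rest of (b) follows from rule 1 and $m_j\ge4$.

Finally, by (a), the tape of level $j$ and the fields $\ell^j,c^j,\kappa^j$ depend only on $t$ and the loaded bits of $\xi^j$. For $j<r$, the field $s^j$ is $00$ until $\xi^j$ is loaded, and then it copies the cell of level $j+1$ selected by $\xi^j$. Together with \eqref{eq:sigma}, this gives (d) by downward induction on $j$.
\end{proof}

\subsection{Construction of the Plant}\label{sub:plant}

In this subsection, we start from arbitrary sensors on a finite set $\cS$ and a sharing pattern with depth $r\ge1$. We write $\cS^n(y)$ and $\cS^I(z)$ for their compatible sets, and $n_1<\dots<n_r$ for the essential sensors. Agent $n_j$ will simulate level $j$.

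We add to $\cS$ a set $\mathcal B$ of \emph{blind} states, in which every sensor can return each of its values. Formally, the noise of sensor $n$ becomes a pair $(v,y)\in\mathcal V^n\times\Y^n$, and the sensor returns $h^n(x,v)$ on $\cS$ and $y$ on $\mathcal B$. Then $\X^I(z)=\cS^I(z)\cup\mathcal B$ for all $I$ and $z$, so the essential sensors are unchanged.

\textit{1) Decoders.} Let $n=n_j$. Since sensor $n$ is essential, there is a tuple $z_j$ such that $A_j:=\cS^{I^n}(z_j)$ lies in no set $\cS^n(y)$. Call $A_j\cap\cS^n(y)$ the \emph{trace} of $y$. The traces are proper subsets of $A_j$ and cover it. Hence, at least two distinct traces are maximal under inclusion. Let $y_{j,0}$ and $y_{j,1}$ have two such traces. Define $\beta_j(y):=1$ if $y$ has the same trace as $y_{j,1}$, and $\beta_j(y):=0$ otherwise.

\textit{2) Actions.} We set $\mathcal U^n:=\Y^n\times\{0,1\}^{14}$. An action consists of a \emph{report} $\hat y^n$, a register, a cell content, a clock bit, and an \emph{echo bit}. From a joint action, the plant reads the register $\hat R^j$ and cell content $\hat b^j$ of agent $n_j$, the input $\hat e^j:=\beta_j(\hat y^{n_j})$, and the clock bit $\hat\lambda^1$ of agent $n_1$.

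Equation \eqref{eq:signals} and rules 1--3 compute the signals, the written symbols, and the next registers from these data alone, without reference to $t$ or to the other cells. We mark the results by hats, and write $\hat R_+^1$ for the computed next register of level $1$. A joint action is \emph{consistent} if:

(C1) for $1<j\le r$, we have $\hat R^j[\hat\kappa^{j-1}]=\hat\sigma^{j-1}$, and $\hat R^j=R_\circ$ if $\hat\ell^{j-1}=0$;

(C2) for $1<j\le r$, we have $\hat b^j=\hat s^{j-1}$ if $\hat\alpha^j=1$;

(C3) the echo bit of every agent $n\le n_r$ is the second bit of $\hat b^r$.

\textit{3) States.} The set $\mathcal B$ consists of a failure state $\bot$ and three disjoint families of \emph{monitor states}. Each monitor state has a test and a successor, both determined by the joint action.

(M1) A state $a\in\mathbb Z_m$ tests that $\hat\lambda^1=1$ if and only if $a=-1$. Its successor is $a+1$. The state $0$ is initial.

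(M2) A state $(q,s)\in\mathbb Z_m\times\{0,1\}^2$ with $q=0$ tests that $\hat b^1=s$, and its successor is $(1,\hat\omega^1)$. For $q\ne0$, the test always passes and the successor is $(q+1,s)$. All states $(q,00)$ are initial.

(M3) A state $(k,\sigma)\in\{0,\dots,9\}\times\{0,1\}$ tests that $\hat R^1[k]=\sigma$. Its successor is $(k,\hat R_+^1[k])$. All states $(k,R_\circ[k])$ are initial.

Thus, $|\mathcal B|=1+m+4m+20=5m+21$.

\textit{4) Dynamics and cost.} The set $\X_0$ consists of $\cS$ and the initial monitor states, and $\mathcal W:=\cS\cup\{*\}$. A monitor state goes to $\bot$ if the joint action is inconsistent or fails its test. Otherwise, it goes to its successor if $W_t=*$, and to $W_t$ if $W_t\in\cS$. A state $x\in\cS$ stays where it is if every report is compatible with $x$, and goes to $\bot$ otherwise. The state $\bot$ is absorbing. We set $d(\bot):=1$ and $d:=0$ elsewhere. Nothing in this plant depends on $t$ or $T$.

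In what follows, symbols without hats refer to the cascade loaded with given words $\xi$.

\begin{definition}
A joint action at time $t$ is \emph{faithful at level $j$} if: (i) $\hat R^j=R_t^j$; (ii) $\hat b^j=b_t^j$ if level $j$ moves at time $t$; (iii) $\hat e^j=\xi_i^j$ if this move is loading move $i$; and (iv) $\hat\lambda^1=\lambda_t^1$ if $j=1$.
\end{definition}

\begin{lemma}\label{lem:monitor}
(a) If $j>1$ and a joint action at time $t$ is faithful at levels $1,\dots,j-1$, then $(\hat\tau^j,\hat\lambda^j,\hat\alpha^j)=(\tau_t^j,\lambda_t^j,\alpha_t^j)$.

(b) Suppose that the joint actions before time $t$ are faithful at all levels. Follow successors from each initial monitor state up to time $t$. A joint action at time $t$ passes the tests of all the resulting states if and only if $(\hat\lambda^1,\hat b^1,\hat R^1)=(\lambda_t^1,b_t^1,R_t^1)$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:signals} reads $b^j$ only if $\lambda^j=1$, and level $j$ then moves. Hence (a) follows by induction on $j$. Rules 1--3 read $b^j$ only in a move of level $j$, and $e^j$ only in a loading move. Thus, in (b), the computed values $\hat\omega^1$ and $\hat R_+^1$ were correct at all earlier times. By induction on time, the state reached in (M1) is $t\bmod m$, and the states reached in (M3) are $(k,R_t^1[k])$. In (M2), the state reached from $(q,00)$ is $(q+t,s)$, where $s$ is the current content of cell $-q\bmod m$ of level $1$. Only $q\equiv-t$ gives a nontrivial test, and then $s=b_t^1$. The claim follows.
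\end{proof}

\begin{lemma}\label{lem:zero}
The optimal cost is $0$ for every horizon.
\end{lemma}

\begin{proof}
Let every agent report its own observation, and consider the cascade with inputs $e_t^j=\beta_j(Y_t^{n_j})$. Agent $n_j$ outputs $(R_t^j,b_t^j)$, agent $n_1$ outputs $\lambda_t^1$, and every agent $n\le n_r$ echoes the second bit of $b_t^r$. By Lemma~\ref{lem:cascade}(d), each agent $n$ can compute its part from $t$ and $Y_{0:t-1}^{n:N}$. These joint actions are faithful at all levels. They are consistent by \eqref{eq:sigma} and Lemma~\ref{lem:cascade}(a)--(c). A run in a monitor state has followed successors since time $0$, so its test is passed by Lemma~\ref{lem:monitor}(b). In $\cS$, true reports are compatible with the state. Thus, no run reaches $\bot$.
\end{proof}

\subsection{Analysis of Zero-Cost Strategies}

In this subsection, we fix $T$ and a strategy $\g$ with $\mathcal J(\g)=0$. We show that $\g$ must simulate the cascade along certain observation sequences.

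Fix a default value for each sensor. The \emph{script} of $\xi$ is the following sequence of observations. At the time of loading move $i$ of level $j$, the agents in $I^{n_j}$ observe $z_j$, and agent $n_j$ observes $y_{j,e}$ with $e=\xi_i^j$. All other observations, at all times, are the defaults. The script is well defined because the intervals $[t_j,t_{j+1})$ are disjoint. The word $\xi^j$ affects only the observations of agent $n_j$. Hence, by \eqref{eq:law}:

(P) Along scripts, the actions of agent $n_j$ do not depend on $\xi^1,\dots,\xi^{j-1}$.

Let $u_t(\xi)$ be the joint action of $\g$ at time $t$ along the script. The monitor states are blind. Therefore, any initial monitor state, together with the script and $W_t\equiv*$, defines a run of $\g$. None of these runs reaches $\bot$. Thus, for $t<T$, the action $u_t(\xi)$ is consistent and passes the test in each of them.

\begin{lemma}\label{lem:report}
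If loading move $i$ of level $j$ occurs at a time $t<T$, then $u_t(\xi)$ has $\hat e^j=\xi_i^j$.
\end{lemma}

\begin{proof}
Let $n=n_j$ and $e=\xi_i^j$, and take any $x$ in the trace of $y_{j,e}$. Modify one of the runs above so that $X_t=x$, by choosing $W_{t-1}=x$, or $X_0=x$ if $t=0$. At time $t$, let agent $n$ observe $y_{j,e}$ and the agents in $I^n$ observe $z_j$. These values are compatible with $x$. Give the other agents any values compatible with $x$. Agent $n$ has the same data as in the script, so it makes the same report $\hat y^n$. Since $X_{t+1}\ne\bot$, we have $x\in\cS^n(\hat y^n)$.

Thus, the trace of $\hat y^n$ contains the trace of $y_{j,e}$. By maximality, they are equal, and $\beta_j(\hat y^n)=e$.
\end{proof}

Lemma~\ref{lem:report} and (P) say that the noise of an essential sensor can dictate bits to its agent while hiding them from all later agents. This is the only place where we use the choice of the decoders.

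\begin{lemma}\label{lem:faithful}
For all $\xi$ and $t<T$, the action $u_t(\xi)$ is faithful at every level.
\end{lemma}

\begin{proof}
Condition (iii) is Lemma~\ref{lem:report}. We prove the other conditions by induction on $(t,j)$ in lexicographic order, for all $\xi$ at once. For $j=1$, all earlier joint actions are faithful at all levels, and Lemma~\ref{lem:monitor}(b) gives (i), (ii), and (iv).

Let $j>1$. By hypothesis, levels $1,\dots,j-1$ are faithful at time $t$ for \emph{every} choice of words. If $t<t_j$, then $\hat\ell^{j-1}=\ell_t^{j-1}=0$. Thus, (C1) and Lemma~\ref{lem:cascade}(b) give $\hat R^j=R_\circ=R_t^j$. Level $j$ does not move, so we are done.

Now let $t\ge t_j$. Changing $\xi^{j-1}$ changes neither $(\hat R^j,\hat b^j)$, by (P), nor $(R_t^j,b_t^j)$, by Lemma~\ref{lem:cascade}(d). We may therefore choose this word anew for each comparison. Given $k\in\{0,\dots,9\}$, choose it so that $\kappa_t^{j-1}=k$, using Lemma~\ref{lem:cascade}(b). Then (C1) and \eqref{eq:sigma} give
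\[
\hat R^j[k]=\hat\sigma^{j-1}=\sigma_t^{j-1}=R_t^j[k].
\]
This proves (i). If level $j$ moves on cell $i$ at time $t$, choose $\xi^{j-1}=m_j-1-i$ instead. Lemmas~\ref{lem:monitor}(a) and~\ref{lem:cascade}(c) give $\hat\alpha^j=\alpha_t^j=1$. Then (C2) gives
\[
\hat b^j=\hat s^{j-1}=s_t^{j-1}=b_t^j,
\]
which proves (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
Consider any sensors on a finite set $\cS$ and a sharing pattern with depth $r\ge1$, and let $n_r$ be the last essential sensor. For every integer $m\ge4$, there is a time-invariant system on $\cS$ and $5m+21$ further blind states, with the same depth, $|\mathcal U^n|=2^{14}|\Y^n|$, and costs in $\{0,1\}$, such that:

(a) the optimal cost is $0$ for every horizon;

(b) for $T\ge3(\exp_{r-1}(m))^2$, in any controllers with cost $0$, every agent $n\le n_r$ has size at least $\exp_r(m)$.
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:zero}. Since $a^2\le2^a$ for $a\ge4$, induction gives $p_r\le m_r^2$. As $m_r=\exp_{r-1}(m)$, it suffices to prove (b) for $T\ge3p_r$.

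Moves $m_r,\dots,2m_r-1$ of level $r$ occur in $[t_{r+1},t_{r+1}+p_r)$. They precede $T$ because $t_{r+1}=p_1+\dots+p_r\le2p_r$. By Lemma~\ref{lem:faithful}, Lemma~\ref{lem:cascade}(e), and (C3), the echo bits of agent $n\le n_r$ at these moves spell $\xi^r$ along the script of $\xi$. From time $t_{r+1}$ onwards, all scripts consist of default values. Hence, these echo bits are a function of $Q_{t_{r+1}}^n$ alone. This internal state therefore takes at least $2^{m_r}=\exp_r(m)$ values.
\end{proof}

\begin{remark}
Smaller controllers incur the largest possible cost, so tolerating a loss below $1$ does not help. The bound applies to the best-informed agent as well as to agent $n_r$. A long horizon is unavoidable, since storing all observations takes size at most $\prod_n|\Y^n|^T$.
\end{remark}

\subsection{Result for $N$ Subsystems}

It remains to find the largest depth that $K$ states allow. Let $M_{\rm del}(N,K)$ and $M_{\rm ins}(N,K)$ be the largest values of $\mu$ over the systems of Section~\ref{sec:form} with $N$ subsystems and at most $K$ states, under delayed and instantaneous sharing, respectively. Let
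\[
H(N,K):=\min\{N,\,2^K-K-1\}.
\]

\begin{lemma}\label{lem:chain}
Under instantaneous sharing, the largest depth of $N$ sensors on $K$ states is $H(N,K)$.
\end{lemma}

\begin{proof}
Let $\Delta^n$ be the family of subsets of $\X$ that lie in $\X^{\{n,\dots,N\}}(z)$ for some $z$. Then $\Delta^1\subseteq\dots\subseteq\Delta^{N+1}=2^{\X}$, and $\Delta^1$ contains the empty set and all singletons. If sensor $n$ is essential, some set $\X^{I^n}(z)$ belongs to $\Delta^{n+1}\setminus\Delta^n$. Thus, at most $2^K-K-1$ sensors are essential.

Conversely, let $r=H(N,K)$, and take distinct sets $D_1,\dots,D_r\subseteq\X$ with $2\le|D_1|\le\dots\le|D_r|$. For $n\le r$, let sensor $n$ return any element of $D_n$ other than the current state. Then $\Y^n=D_n$ and $\X^n(y)=\X\setminus\{y\}$. Let the remaining sensors be constant. Fix $n\le r$. For $n<i\le r$, we can choose $z^i\in D_i\setminus D_n$. The resulting set $\X^{I^n}(z)$ contains $D_n$, whereas no set $\X^n(y)$ does. Hence, sensor $n$ is essential.
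\end{proof}

\begin{theorem}\label{thm:regimes}
For all $N\ge1$ and $K\ge43$,
\begin{align}
M_{\rm del}(N,K)&\ge\exp_N\big(\lfloor(K-23)/5\rfloor\big),\label{eq:dl}\\
M_{\rm del}(N,K)&\le\exp_N(K+1),\label{eq:du}\\
M_{\rm ins}(N,K)&\ge\exp_{H(N,K-41)}(4),\label{eq:il}\\
M_{\rm ins}(N,K)&\le\exp_{H(N,K)}(K+1).\label{eq:iu}
\end{align}
The bound \eqref{eq:dl} holds with identical binary sensors and $2^{15}$ actions per agent. Moreover, for any $K$ and any sharing pattern, a system with noiseless sensors has $\mu\le\exp_{\min\{N,K-1\}}(K+1)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives \eqref{eq:du} and, with Lemma~\ref{lem:chain}, \eqref{eq:iu}. For \eqref{eq:dl}, let $\cS=\{0,1\}$ and let every sensor return the state on $\cS$. Under delayed sharing, all $N$ sensors are essential. Theorem~\ref{thm:lower} with $m=\lfloor(K-23)/5\rfloor$ then uses $5m+23\le K$ states. For \eqref{eq:il}, apply Theorem~\ref{thm:lower} with $m=4$ to the sensors of Lemma~\ref{lem:chain} on $K-41$ states. The last claim follows from Lemmas~\ref{lem:red} and~\ref{lem:compress}.
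\end{proof}

\begin{remark}
Since $2^a-a-1\ge2^{a-2}$ for integers $a\ge2$, the heights in \eqref{eq:il} and \eqref{eq:iu} lie between $\min\{N,2^{K-43}\}$ and $\min\{N,2^K\}$. Both equal $N$ when $N\le2^{K-43}$. The lower bound \eqref{eq:dl} also applies to the full model of \cite{dvm}, which contains delayed sharing as a special case.
\end{remark}

\section{Numerical Example}\label{sec:ex}

In this section, we evaluate our bounds for the system used in \eqref{eq:dl}, with $m=4$. For every $N$, it has $43$ states, three disturbance values, and $N$ identical binary sensors. Each sensor returns the state on $\{0,1\}$ and an arbitrary bit elsewhere. Under delayed sharing, the optimal cost is $0$. By the proof of Theorem~\ref{thm:lower}, every agent needs at least $m_N$ bits to attain it once $T\ge3p_N$.

Now keep the same plant and sensors, but broadcast the observation of agent $N$ without delay. That is, let $I^n=\{N\}$ for $n<N$. The strategy of Lemma~\ref{lem:zero} is still available, so the optimal cost remains $0$. Every sensor $n<N$ is now redundant, because $\X^N(z)=\X^n(z)$. Thus, the depth is $1$, and Theorem~\ref{thm:upper} gives optimal controllers with $44$ bits for all $N$ and $T$. Table~\ref{tab} compares the two patterns.

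\begin{table}[ht]
\centering
\caption{Bits per agent for cost $0$ with $43$ states and $T\ge3p_N$.}
\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{cccc}
\hline
$N$ & $3p_N$ & Delayed: necessary & Broadcast: sufficient\\
\hline
$1$ & $12$ & $4$ & $44$\\
$2$ & $192$ & $16$ & $44$\\
$3$ & $3\cdot2^{22}$ & $65536$ & $44$\\
$4$ & $3\cdot2^{65558}$ & $2^{65536}$ & $44$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

In this paper, we considered finite, time-invariant minimax problems with a terminal cost and nested single-agent subsystems. We showed that the tower of information states can be shortened to one level per essential sensor. We also showed that this height is necessary for some plant once $41$ blind states are added. With delayed sharing, the height $N$ in \cite{dvm} is therefore needed even for a fixed number of states. With instantaneous sharing, the worst-case height saturates at order $2^K$. The two heights in that case still differ by a constant factor of at most $2^{43}$, which we have not optimized. We also leave open the least number of states for which delay makes the height unbounded, and the right notion of depth for subsystems with several agents and private memories.

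\end{document}
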